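\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\Lap}{\mathcal L}
\newcommand{\En}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{Sharp design smoothness thresholds for regression\\ on degree-normalised random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression in the Laplacian eigenbasis of a random geometric graph built on $N$ covariates, $n$ of which are labelled. The covariates lie on a smooth closed $d$-dimensional submanifold and have a positive density of H\"older regularity $\gamma\ge1$. Existing minimax guarantees for a $\beta$-H\"older regression function require $\gamma\ge\beta-1$. We prove that if each edge is divided by the degrees of its endpoints, then $\gamma\ge\beta-1-4/(d-2)$ suffices when $d\ge3$ and $N=n$, and $\gamma=1$ suffices when $d\le2$. An example on the flat torus shows that, uniformly over H\"older balls, $4/(d-2)$ cannot be improved by using another power $\theta\in[0,1]$ of the degrees, or any radius above the connectivity scale and below a small constant. For $N\asymp n^b$ we find the exact worst case rate, and hence how many unlabelled points restore minimax optimality. A hierarchical prior attains this rate within a factor $\sqrt{\ln n}$ without knowledge of $\beta$ or $\gamma$.
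\end{abstract}

\section{Introduction}

High dimensional covariates often lie on a set of much smaller dimension, and a neighbourhood graph lets one exploit this without estimating the set. Laplacian eigenmaps \cite{BN} and diffusion maps \cite{CL} turn such a graph into an ordered basis of functions on the data. In the regression model
\begin{equation}\label{model}
y_i=f_0(x_i)+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,\sigma^2),\qquad i\le n,
\end{equation}
one joins covariates at distance less than $h$, possibly including unlabelled ones $x_{n+1},\dots,x_N$, and models $f_0$ in the span of the first $J$ Laplacian eigenvectors.

Rosa and Rousseau \cite{RR} showed that on a $d$-dimensional submanifold this gives the minimax rate $n^{-\beta/(2\beta+d)}$, up to logarithms, for every H\"older index $\beta$ and without unlabelled data. They assume that the design density $p_0$ has $\beta-1$ derivatives. The regression problem itself calls for no such assumption \cite{Stone}. It appears because the eigenvectors depend on $p_0$. The usual remedy is to divide the edges by the degrees \cite{CL}, which removes $p_0$ from the limiting differential operator. We determine how far this remedy can weaken the assumption.

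\medskip\noindent\textbf{Related works :}
Green, Balakrishnan and Tibshirani \cite{GBT} proved Sobolev rates for least squares on the leading eigenvectors (PCR-LE). Shi, Balasubramanian and Polonik \cite{SBP} extended them, on Euclidean domains, to a family of weighted Laplacians containing the degree normalisations studied here. For $\beta\ge2$ they still take $p_0\in\mathcal C^{\beta-1}$. Sanz-Alonso and Yang \cite{SY} obtain near minimax posterior rates with roughly $n^{2d}$ or more unlabelled points. Rosa \cite{Rosa} removes the condition $\beta>d/2$ from the results of \cite{RR} at unlabelled points. These works give sufficient conditions on the design, and we know of no published converse.

For spectral convergence, Garc\'ia Trillos, Li and Venkatraman \cite{GLV} and Divol \cite{Divol} measure the sampling error of the Laplacian in $H^{-1}$. This leads to fluctuations of order $(Nh^d)^{-1/2}$, and Divol expects the order for eigenvectors in $L^2$ to be $h(Nh^d)^{-1/2}$. At bounded mean degree, an $L^2$ error of order $h$ is proved for $d\ge3$ by homogenisation in \cite{AV}. Our threshold depends on obtaining this extra factor $h$ for spectral subspaces of growing dimension.

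\medskip\noindent\textbf{Our contributions :}
Let the manifold be smooth and closed, let $p_0$ be positive and $\gamma$-H\"older with $1\le\gamma\le\beta-1$, and let $N\asymp n^b$ with $b\ge1$. We show that the degree-normalised basis achieves the rate $n^{-s/(2s+d)}$, where
\begin{equation}\label{sb}
s=\beta\wedge s_b,\qquad
s_b=\begin{cases}\dfrac{2bd+(\gamma-1)(d-2)}{d+2-4b}&\text{if } b<(d+2)/4,\\[2mm] +\infty&\text{otherwise.}\end{cases}
\end{equation}
When $\beta\ge s_b$ we construct an example, with a linear regression function on a flat torus and densities in a fixed H\"older ball, for which this rate cannot be improved. The lower bound covers every power $\theta\in[0,1]$ of the degrees, including the Laplacian of \cite{RR}.

For $d\ge3$ we have $s_1=\gamma+1+4/(d-2)$. Without unlabelled data, the assumption of \cite{RR} can therefore be relaxed in this way by exactly $4/(d-2)$ derivatives, within the range $\gamma\ge1$. More generally, for $d\ge3$ the minimax rate is attained in the worst case if and only if
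\[
b\ \ge\ \frac{(d+2)\beta-(d-2)(\gamma-1)}{2(2\beta+d)} .
\]
For instance, in dimension $4$ a $\mathcal C^1$ density allows $\beta\le4$ when $N=n$, and every $\beta$ when $N\asymp n^{3/2}$. In dimensions $1$ and $2$ it allows every $\beta$ with $N=n$.

The threshold comes from a conflict in the choice of $h$. Normalisation damps an oscillation of $p_0$ of frequency $k$ only by the factor $(kh)^2$, which calls for a small radius. The sampling error $h^{1-d/2}N^{-1/2}$ calls for a large radius once $d\ge3$.

\medskip\noindent\textbf{Outline :}
Section \ref{sec:model} sets up the model. Section \ref{sec:results} states the statistical results and then the two approximation theorems behind them, which are proved in Section \ref{sec:proofs}. The appendices contain the auxiliary estimates and the proofs of the statistical results.

\section{Model and notations}\label{sec:model}

Let $\M\subset\R^D$ be a compact connected $\mathcal C^\infty$ submanifold of dimension $d$ without boundary, with its volume normalised to $1$. The covariates $x_1,\dots,x_N$ are i.i.d.\ with density $p_0$ and independent of the errors in \eqref{model}, and $\sigma>0$ is known. We take $n\le N\asymp n^b$. Fix $1\le\gamma\le\beta-1$ and a sufficiently large $R$, and assume
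\[
f_0\in\mathcal F=\{f:\norm f_{\mathcal C^\beta}\le R\},\qquad
p_0\in\mathcal P=\{p\text{ density}:\norm p_{\mathcal C^\gamma}\le R,\ p\ge1/R\}.
\]

On $V=\{x_1,\dots,x_N\}$ write $x\sim y$ if $\norm{x-y}<h$, so that $x\sim x$, and let $\mu_x=\#\{y:y\sim x\}$. For a fixed $\theta\in[0,1]$, give the edge $xy$ the weight $(\mu_x\mu_y)^{-\theta}$. The associated random walk and Laplacian are
\[
Pf(x)=\frac{\sum_{y\sim x}\mu_y^{-\theta}f(y)}{\sum_{y\sim x}\mu_y^{-\theta}},\qquad \Lap=\frac{I-P}{h^2}.
\]
The choice $\theta=0$ is that of \cite{RR}, and $\theta=1$ is the density-free normalisation of \cite{CL}. For every $\theta$, the matrix $P$ is computed from the adjacency matrix alone.

The operator $\Lap$ is self-adjoint for the probability $\nu_x\propto\sum_{y\sim x}(\mu_x\mu_y)^{-\theta}$. Let $0=\lambda_1\le\dots\le\lambda_N\le2h^{-2}$ be its eigenvalues and $(u_j)$ an $L^2(\nu)$-orthonormal eigenbasis, chosen as a measurable function of the unordered set $V$ and the edges. Let $Q_J$ be the orthogonal projection on $\Sigma^J_h=\operatorname{span}(u_1,\dots,u_J)$, let $Q_J^\perp=I-Q_J$, and put
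\[
d_N(J,h)=\min_{f\in\Sigma_h^J}\norm{f-f_0}_N,\qquad\text{where } \norm f_m^2=\frac1m\sum_{i\le m}f(x_i)^2\ \text{ for } m\in\{n,N\}.
\]
All radii belong to $[h_-,h_0]$. Here $h_0$ is a small constant and $h_-\le(\ln^2N/N)^{1/d}$ is any fixed sequence with $Nh_-^d/\ln N\to\infty$.

\medskip\noindent\textbf{Notations :}
$B(x,h)$ is the intersection of $\M$ with the Euclidean ball. The norms $\norm\cdot_2$ and $\norm\cdot_{H^l}$ refer to $\M$. For $\Lambda\ge1$, $X_\Lambda$ is the span of the eigenfunctions of the Laplace--Beltrami operator $-\Delta$ with eigenvalue at most $\Lambda^2$. We set
\[
\delta=J^{-1/d},\qquad \zeta=\zeta(h)=(Nh^d)^{-1/2},\qquad \tilde\zeta=\zeta\sqrt{\ln N},\qquad
\chi_h=\begin{cases}h^{1-d/2}& d\ge3,\\ \sqrt{\ln(1/h)}& d\le2.\end{cases}
\]
Constants in $\lesssim$ and $\asymp$ are uniform in $n,J,h$, $f_0\in\mathcal F$ and $p_0\in\mathcal P$, and $n$ is large. ``With high probability'' (w.h.p.) means with probability $1-O(N^{-20})$.

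\section{Main results}\label{sec:results}

With $s$ as in \eqref{sb}, define
\[
\epsilon_n=n^{-\frac s{2s+d}},\qquad J_n=\lceil n^{\frac d{2s+d}}\rceil,\qquad h_*(J)=\big(\delta^{2-2\gamma}/N\big)^{\frac1{d+2}}.
\]

\subsection{Estimator and prior}

We consider the series estimator
\[
\hat f_{J,h}=\sum_{j\le J}\hat c_ju_j,\qquad \hat c_j=\frac Nn\sum_{i\le n}\nu_{x_i}y_iu_j(x_i).
\]
For $N=n$ it is the PCR-LE estimator in the form used in \cite{RR}.

We also consider a hierarchical prior $\Pi$ modelled on Prior 2 of \cite{RR}. Let $\mathcal H_J$ be the set of powers of $1/2$ in $[h_-,J^{-1/d}/\ln n]$. Draw $J$ from a fixed Poisson law conditioned on $1\le J\le n$ and $\mathcal H_J\ne\emptyset$. Draw $h$ uniformly from $\mathcal H_J$ and set $f=\sum_{j\le J}Z_ju_j$, where the $Z_j$ are i.i.d.\ with a positive continuous density. This prior involves neither $\beta$ nor $\gamma$.

\subsection{Convergence and posterior contraction rates}

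\subsubsection{Non adaptive rates}

\begin{theorem}\label{thm:freq}
\begin{enumerate}
\item Let $\theta=1$ and $h_n=h_*(J_n)$. Then
\[
\sup_{f_0\in\mathcal F,\,p_0\in\mathcal P}\E\norm{\hat f_{J_n,h_n}-f_0}_N^2\lesssim\epsilon_n^2 .
\]
\item Let $d\ge3$, $\beta\ge s_b$ and $\theta\in[0,1]$. Let $\M=(\mathbb S^1)^d\subset\R^{2d}$ and let $f_0$ be the first coordinate of $\R^{2d}$. There are densities $p_0=p_{0,n}\in\mathcal P$ such that
\[
\inf_{J\le N}\ \inf_{h_-\le h\le h_0}\E\norm{\hat f_{J,h}-f_0}_N^2\gtrsim\epsilon_n^2 .
\]
\end{enumerate}
\end{theorem}

\subsubsection{Rates for the adaptive prior}

Write $\mathbb X^n=(x_{1:N},y_{1:n})$.

\begin{theorem}\label{thm:bayes}
Let $\theta=1$. There is $C>0$ such that
\[
\sup_{f_0\in\mathcal F,\,p_0\in\mathcal P}\E\,\Pi\big[\norm{f-f_0}_N>C\epsilon_n\sqrt{\ln n}\,\big|\,\mathbb X^n\big]\to0 .
\]
If $d,\beta,\M,f_0$ are as in Theorem \ref{thm:freq}(2), there are $c>0$ and densities $p_{0,n}\in\mathcal P$ for which
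\[
\E\,\Pi\big[\norm{f-f_0}_N<c\,\epsilon_n\,\big|\,\mathbb X^n\big]\to0 .
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:stat}.

\subsection{Approximation results}

\begin{theorem}\label{thm:upper}
Let $\theta=1$, $J\to\infty$, $h_-\le h\le\delta$ and $\tilde\zeta\le h/\delta$. Then, uniformly over $\mathcal F\times\mathcal P$,
\[
\big(\E\, d_N(J,h)^2\big)^{1/2}\lesssim\delta^\beta+h^2\delta^{\gamma-1}+\chi_hN^{-1/2}.
\]
\end{theorem}

Suppose that, for some $\tau>0$,
\begin{equation}\label{range}
N^\tau\le J\le N^{d/(2\gamma+d)-\tau}.
\end{equation}
Then $h_*=h_*(J)$ satisfies, for some $c>0$,
\begin{equation}\label{hstar}
N^{-1/(d+2)}\le h_*\le\delta N^{-c},\qquad\zeta(h_*)=h_*\delta^{\gamma-1},
\end{equation}
so Theorem \ref{thm:upper} applies to any $h\asymp h_*$. For $d\ge3$ its last two terms are then both of order
\[
e_N(J):=h_*^2\delta^{\gamma-1}=h_*\zeta(h_*)=N^{-\frac2{d+2}}\,\delta^{\frac{(\gamma-1)(d-2)}{d+2}} .
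\]
The next theorem shows that no radius does better, even one chosen with knowledge of the sample and of $f_0$.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $\theta\in[0,1]$, $\M=(\mathbb S^1)^d\subset\R^{2d}$, and let $f_0$ be the first coordinate of $\R^{2d}$. For every sequence $J$ satisfying \eqref{range} there are $c>0$ and densities $p_{0,n}\in\mathcal P$ such that, with probability tending to one,
\[
\inf_{h_-\le h\le h_0}d_N(J,h)\ge c\,e_N(J).
\]
\end{theorem}

\begin{remark}
The lower bounds concern these eigenbases, not arbitrary estimators. As is usual for worst case bounds, the unfavourable density varies with $n$ inside the fixed ball $\mathcal P$. We prove that the bounds are attained for $\theta=1$ only, and we do not treat $\gamma<1$.
\end{remark}

\section{Main proofs}\label{sec:proofs}

Let $m_h=\int\operatorname{vol}B(x,h)\,dx\asymp h^d$. For a weight $r$ on $\M$ and a function $\Phi$ of two variables put
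\[
Su(x)=\frac1{m_h}\int_{B(x,h)}u,\qquad T_rf=\frac1{h^2}\Big(f-\frac{S(rf)}{Sr}\Big),\qquad
I_r(\Phi)=\frac1{m_h}\iint_{\norm{x-y}<h}r(x)r(y)\Phi(x,y).
\]
The population version of $\Lap$ is $T_{r_0}$, where $r_0=p_0(Sp_0)^{-\theta}$. We write $T_1$ and $I_1$ for the constant weight. For weights bounded above and away from zero,
\begin{equation}\label{weights}
\norm{T_rf-T_{r'}f}_\infty\lesssim h^{-1}\norm{r-r'}_\infty\norm{\nabla f}_\infty .
\end{equation}
On the graph, set $\hat\mu_x=\mu_x/(Nm_h)$, $w_x=\hat\mu_x^{-\theta}$ and
\[
I_N(\Phi)=\frac1{N^2m_h}\sum_{x\sim y}w_xw_y\Phi(x,y),\qquad \ip{f,g}=I_N\big(f(x)g(x)\big),\qquad\En(z)=\ip{\Lap z,z},
\]
the sum being over ordered pairs. The norm $\norm\cdot_V$ of this inner product is a multiple of the $L^2(\nu)$ norm. We work on the event $A$ of Lemma \ref{lem:local}, where both are equivalent to $\norm\cdot_N$.

Given $f$ and $g$, associate with a test function $v$ the kernel
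\[
\Phi_v(x,y)=\frac{(f(x)-f(y))(v(x)-v(y))}{2h^2}-g(x)v(x).
\]
By symmetry in $x$ and $y$,
\begin{equation}\label{weak}
I_N(\Phi_v)=\ip{\Lap f-g,v},\qquad I_r(\Phi_v)=0\ \text{ if } g=T_rf.
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

As in \cite{GBT,RR}, we iterate a population operator. Here the operator is built from a smoothed density, and the residual is tested against $H^2$ functions, in the manner of the Aubin--Nitsche duality argument for finite elements \cite{Ciarlet}.

\medskip\noindent\textbf{Step 1: smoothing.}
Convolution in charts with a kernel of high order gives smooth functions $f_\delta$ and $p_\delta$ with
\[
\norm{f_0-f_\delta}_\infty\lesssim\delta^\beta,\quad \norm{f_\delta}_{\mathcal C^m}\lesssim1+\delta^{\beta-m},\quad
\norm{p_0-p_\delta}_{\mathcal C^i}\lesssim\delta^{\gamma-i},\quad\norm{p_\delta}_{\mathcal C^m}\lesssim1+\delta^{\gamma-m}
\]
for $i=0,1$ and each integer $m\ge0$. Let $\varrho=\delta^\beta+h^2\delta^{\gamma-1}\lesssim\delta$. Say that $u$ has order $j$ if $\norm u_{\mathcal C^m}\lesssim1+\varrho\delta^{-j-m}$ for each $m$. Thus $f_\delta$ has order $0$, and differentiation raises the order by one. Since $\varrho\lesssim\delta$, the Leibniz rule shows that multiplication by a function of order $1$ preserves every order $j\ge1$. Likewise, a function of order $1$ that is bounded away from zero has a reciprocal of order $1$.

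The effect of the normalisation is expressed by the identity
\[
r_\delta:=\frac{p_\delta}{Sp_\delta}=\frac1{S1}+h^2\,\frac{T_1p_\delta}{Sp_\delta}.
\]
Together with \eqref{mapping}, it gives $\norm{r_\delta}_{\mathcal C^m}\lesssim1+h^2\delta^{\gamma-2-m}$. So $r_\delta$ has order $1$ and is bounded in $\mathcal C^1$. By \eqref{mapping} again, $T_{r_\delta}$ raises the order by two. Hence
\begin{equation}\label{iterates}
f^{(l)}:=(\delta^2T_{r_\delta})^lf_\delta\quad\text{satisfies}\quad\norm{f^{(l)}}_{\mathcal C^m}\lesssim\delta^{2l}+\varrho\delta^{-m}.
\end{equation}
Fix $l\ge0$ and put $f=f^{(l)}$ and $g=T_{r_\delta}f=\delta^{-2}f^{(l+1)}$. Then
\begin{equation}\label{fg}
\norm f_{\mathcal C^1}+\delta\norm f_{\mathcal C^2}+\delta\norm g_\infty+\delta^2\norm g_{\mathcal C^1}\lesssim1 .
\end{equation}

\medskip\noindent\textbf{Step 2: the rough part of the density.}
Let $\norm v_*^2=\norm v_{H^2}^2+\delta^{-4}\norm v_2^2$, so that $\norm v_{H^1}\lesssim\delta\norm v_*$. We claim that
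\begin{equation}\label{rough}
|I_{r_0}(\Phi_v)|\lesssim h^2\delta^{\gamma-1}\norm v_* .
\end{equation}
The ratio $q=p_0/p_\delta$ has $\norm{\nabla q}_\infty\lesssim\delta^{\gamma-1}$, and
\begin{equation}\label{rprime}
r'(x):=r_0(x)-r_\delta(x)=\frac1{Sp_0(x)\,Sp_\delta(x)}\,\frac1{m_h}\int_{B(x,h)}p_\delta(x)p_\delta(y)\big(q(x)-q(y)\big)\,dy .
\end{equation}
In particular $\norm{r'}_\infty\lesssim h\delta^{\gamma-1}$. Since $I_{r_\delta}(\Phi_v)=0$,
\[
I_{r_0}(\Phi_v)=\int r'U+I_{r'}(\Phi_v),\qquad U(x)=\frac1{m_h}\int_{B(x,h)}r_\delta(y)\big(\Phi_v(x,y)+\Phi_v(y,x)\big)\,dy .
\]
By \eqref{fg} and \eqref{nonlocal}, $|I_{r'}(\Phi_v)|\lesssim\norm{r'}_\infty^2\delta\norm v_*\lesssim h^2\delta^{2\gamma-1}\norm v_*$.

Now write $U$ using \eqref{ball}, and write each difference quotient as an average of a gradient along a segment. This expresses $U$ as an average of products $r_\delta\nabla f\,\nabla v$ and $r_\delta gv$ with smooth coefficients, each factor being composed with a uniformly bi-Lipschitz map. Therefore
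\[
\norm U_{H^1}\lesssim\norm f_{\mathcal C^1}\norm v_{H^2}+\big(\norm f_{\mathcal C^2}+\norm g_\infty\big)\norm v_{H^1}+\norm g_{\mathcal C^1}\norm v_2\lesssim\norm v_* .
\]
The same bound holds for $\tilde U=U/(Sp_0\,Sp_\delta)$, because $\gamma\ge1$. Symmetrising \eqref{rprime} gives
\[
\Big|\int r'U\Big|=\frac12\Big|I_{p_\delta}\Big(\big(q(x)-q(y)\big)\big(\tilde U(x)-\tilde U(y)\big)\Big)\Big|\lesssim h^2\norm{\nabla q}_\infty\norm{\tilde U}_{H^1},
\]
which proves \eqref{rough}.

\medskip\noindent\textbf{Step 3: duality.}
By Lemma \ref{lem:interp}, $\lambda_{J+1}\gtrsim\delta^{-2}$. Let $\norm u_V\le1$ and $z=\Lap^{-1}Q_J^\perp u$. Then $\norm{\Lap z}_V\le1$ and $\norm z_V\lesssim\delta^2$. Since $\tilde\zeta/h\le1/\delta$, on the event of Lemma \ref{lem:H2} there is $v\in X_{1/h}$ with $\norm v_*\lesssim1$ and $\norm{z-v}_V\lesssim h^2$. By \eqref{weights},
\[
|\ip{\Lap f-g,z-v}|\lesssim h^2\norm{\Lap f-T_{r_0}f}_N+h^2\delta^{\gamma-1}.
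\]
By Lemma \ref{lem:local}, the first term has root mean square $O(h\zeta)$ on $A$.

Next apply Lemma \ref{lem:forms} on $(X_{1/h},\norm\cdot_*)$. By \eqref{fg} and \eqref{sup} we may take $L\lesssim\chi_h$. With \eqref{rough} this gives
\[
|\ip{\Lap f-g,v}|\lesssim h^2\delta^{\gamma-1}+Z\chi_hN^{-1/2}+\zeta^2\delta ,
\]
where $\E Z^2\lesssim1$ and $Z$ does not depend on $u$. Moreover $\zeta^2\delta\le h\zeta\lesssim\chi_hN^{-1/2}$. Since $\ip{Q_J^\perp f,u}=\ip{\Lap f-g,z}+\ip{Q_J^\perp g,z}$, taking the supremum over $u$ yields
\[
\norm{Q_J^\perp f^{(l)}}_V\lesssim\norm{Q_J^\perp f^{(l+1)}}_V+Y_l,\qquad(\E Y_l^2)^{1/2}\lesssim h^2\delta^{\gamma-1}+\chi_hN^{-1/2}.
\]
Iterate up to $l=\lceil\beta/2\rceil$, for which $\norm{f^{(l)}}_\infty\lesssim\varrho$ by \eqref{iterates}. The exceptional events have probability $O(N^{-20})$, and $d_N\lesssim1$ always. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

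We use angular coordinates $x=(x^1,\dots,x^d)$, in which $f_0=\cos x^1$. A small radius will be defeated by sampling noise, and a larger one by an oscillation of the density.

\medskip\noindent\textbf{Step 1: the example.}
On the torus $S$ is convolution with the uniform law on a symmetric neighbourhood of $0$. Thus $S\cos(lx^1)=\phi_h(l)\cos(lx^1)$, where $\phi_h$ is the characteristic function of the first coordinate of that law. As $h\to0$, the function $t\mapsto\phi_h(t/h)$ converges in $\mathcal C^2_{\rm loc}$ to the corresponding function $\phi$ for the unit ball. In terms of Bessel functions,
\[
\phi(t)=C_dt^{-d/2}\mathsf J_{d/2}(t),\qquad\phi'(t)=-C_dt^{-d/2}\mathsf J_{d/2+1}(t).
\]
The first positive zero of $\mathsf J_{d/2}$ precedes that of $\mathsf J_{d/2+1}$. Fix $t_1<t_2$ strictly between them. Then $-\phi'(t)\asymp t$ on $(0,t_2]$ and $\phi<0$ on $[t_1,t_2]$. Hence, for $h_0$ small and some $c_1>0$,
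\begin{equation}\label{symbol}
\begin{gathered}
1-\phi_h(l)\asymp(lh)^2\quad\text{and}\quad\phi_h(l-1)-\phi_h(l)\asymp lh^2\qquad\text{if }1\le l\le t_2/h,\\
\phi_h(l-1)\le-2c_1\qquad\text{if }lh\in[t_1,t_2].
\end{gathered}
\end{equation}

Fix $1<\omega<t_2/t_1$ and consider the integers $4\lceil\omega^i\rceil$, $i\ge0$. Let $K$ be the first one exceeding $C_1J^{1/d}$, for a large constant $C_1$, and let $\mathcal K$ be the set of those not exceeding $K$. Define
\[
p_0(x)=1+a\sum_{k\in\mathcal K}\cos(kx^1),\qquad a=K^{-\gamma}.
\]
We have $\sum_{k\in\mathcal K}k^\gamma\lesssim K^\gamma$ and $\norm{p_0-1}_\infty\lesssim a\ln K\to0$, so $p_0\in\mathcal P$. Put $t_*=Kh_*$. By \eqref{range} and \eqref{hstar}, the numbers $a$, $t_*$ and $h_*$ are all $O(N^{-c})$, and
\begin{equation}\label{scales}
\zeta(h_*)\asymp at_*,\qquad e_N(J)\asymp at_*^2/K .
\end{equation}

It suffices to prove that $d_N(J,h)\gtrsim e_N(J)$ w.h.p.\ for each $h$, with uniform constants. Indeed, a union bound then covers a grid of $[h_-,h_0]$ of mesh $N^{-6}$. With probability $1-O(N^4N^{-6})$, no two pairwise distances in $[0,h_0]$ are within $N^{-6}$ of each other. On that event, every radius gives the same graph as some grid point.

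Fix $h$. Let $k$ be the largest element of $\mathcal K$ with $kh\le t_2$, and set
\[
t=kh,\qquad\alpha=a(1-\theta+t^2).
\]
For $h_0$ small, $k$ is as large as we wish, and either $k=K$ or $t\in[t_1,t_2]$. In both cases $\norm{p_0-Sp_0}_\infty\lesssim at^2\ln K$. Expanding $r_0=p_0^{1-\theta}(p_0/Sp_0)^\theta$, we obtain
\begin{equation}\label{r0}
r_0=1+a\sum_{k'\in\mathcal K}\big(1-\theta\phi_h(k')\big)\cos(k'x^1)+O(a\alpha\ln^2K),\qquad\norm{r_0-1}_\infty\lesssim\alpha\ln K .
\end{equation}
The coefficient of $\cos(kx^1)$ here is $a(1-\theta\phi_h(k))\asymp\alpha$.

\medskip\noindent\textbf{Step 2: two approximate eigenvectors.}
Let $\psi_l=\cos(lx^1)$ and $\ell_l=(1-\phi_h(l))/h^2$, so that $T_1\psi_l=\ell_l\psi_l$ and $\psi_1=f_0$. Put $G_l=(\Lap-\ell_l)\psi_l$ and $\kappa=\alpha\ln K+\tilde\zeta$. For $l\in\{1,k-1\}$ we have, w.h.p.,
\begin{equation}\label{residual}
\norm{G_l}_V\lesssim l\kappa/h,\qquad|\ip{G_l,z}|\lesssim l\kappa\big(\En(z)^{1/2}+l\norm z_V\big)\quad\text{for all }z\in\R^V .
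\end{equation}
The first bound follows from Lemma \ref{lem:local}, \eqref{weights} and \eqref{r0}. For the second, let $v=\mathcal I_{1/h}z$ be given by Lemma \ref{lem:interp}. The first bound controls $\ip{G_l,z-v}$. Apply Lemma \ref{lem:forms} with $f=\psi_l$ and $g=\ell_l\psi_l$, on $X_{1/h}$ with the norm $(\norm{\nabla v}_2^2+l^2\norm v_2^2)^{1/2}$. By \eqref{sup} we may take $L\lesssim lh^{-d/2}$. Finally $I_1(\Phi_v)=0$, so $|I_{r_0}(\Phi_v)|\lesssim l\norm{r_0-1}_\infty(\norm{\nabla v}_2+l\norm v_2)$. This proves \eqref{residual}.

We also have a spectral gap: for some $c>0$,
\begin{equation}\label{gap}
\lambda_J\le\ell_{k-1}-ck^2,\qquad\ell_{k-1}\asymp k^2 .
\end{equation}
If $k=K$, then $h/\delta\le t_2/C_1$, and Lemma \ref{lem:interp} gives $\lambda_J\lesssim K^2/C_1^2$. This suffices for $C_1$ large. Otherwise $t\in[t_1,t_2]$ and $h^2\ell_{k-1}\ge1+2c_1$. Since $\operatorname{tr}P^2=\sum_{x\sim y}P_{xy}P_{yx}\lesssim h^{-d}$, only $o(N)$ eigenvalues of $P$ lie below $-c_1$. As $J=o(N)$, we get $h^2\lambda_J\le1+c_1$, which proves \eqref{gap}.

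\medskip\noindent\textbf{Step 3: the density is visible when $h\ge h_*/\ln^2N$.}
In this range $t\gtrsim t_*/\ln^2N$, and \eqref{scales} gives $\tilde\zeta\lesssim at(\ln N)^C$ and $N^{-1/2}\asymp at_*h_*^{d/2}$. Consequently
\begin{equation}\label{small}
\tilde\zeta=o(t),\qquad\kappa^2=o(\alpha),\qquad\sqrt{\ln N/N}=o(\alpha).
\end{equation}
Let $\psi=\psi_{k-1}$, and form $\Phi_\psi$ with $f=f_0$ and $g=\ell_1f_0$. Then $|\Phi_\psi|\lesssim k$ on pairs at distance less than $h$, and $I_1(\Phi_\psi)=0$. Lemma \ref{lem:forms} on the line $\R\psi$, together with \eqref{small}, gives w.h.p.
\[
\ip{G_1,\psi}=\int(r_0-1)U+o(\alpha k),
\]
where
\[
U=h^{-2}\big[S(f_0\psi)-f_0S\psi-\psi Sf_0+f_0\psi\big]-\ell_1\big[f_0\psi+S(f_0\psi)\big].
\]
The function $U$ is a combination of $\cos(kx^1)$ and $\cos((k-2)x^1)$, and $\norm U_\infty\lesssim k$. The frequency $k-2$ is not in $\mathcal K$, since it is not a multiple of $4$. The coefficient of $\cos(kx^1)$ is
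\[
\frac{\phi_h(k)-\phi_h(k-1)}{2h^2}+O(1),
\]
which has modulus of order $k$ by \eqref{symbol}. So \eqref{r0} yields $|\ip{G_1,\psi}|\gtrsim\alpha k$.

The first $J$ eigenvectors contribute little to this inner product. For $z=Q_J\psi$ we have $\En(z)\lesssim k^2\norm z_V^2$, so \eqref{gap} and \eqref{residual} give
\[
ck^2\norm z_V^2\le|\ip{G_{k-1},z}|\lesssim k^2\kappa\norm z_V .
\]
Thus $\norm z_V\lesssim\kappa$, and $|\ip{G_1,z}|\lesssim k\kappa^2=o(\alpha k)$ by \eqref{residual}. It follows that
\[
\alpha k\lesssim|\ip{G_1,Q_J^\perp\psi}|=|\ip{Q_J^\perp f_0,(\Lap-\ell_1)\psi}|\lesssim d_N(J,h)\,\big(k^2+k\kappa/h\big).
\]
Using $\tilde\zeta=o(t)$, we conclude that
\[
d_N(J,h)\gtrsim\min(\alpha/k,\ h/\ln K).
\]
The second entry is much larger than $h_*^2\ge e_N(J)$. By \eqref{scales}, the first is $\gtrsim e_N(J)$ if $\theta<1$ or if $h\ge h_*$.

\medskip\noindent\textbf{Step 4: the sampling noise is visible at the remaining radii.}
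We are left with $h\le h_*/\ln^2N$, and with $h\le h_*$ when $\theta=1$. Here $k=K$ and $t\le t_*$, and in both cases \eqref{scales} gives $t\kappa=o(\zeta)$. By \eqref{residual} and \eqref{gap},
\[
\norm{Q_JG_1}_V\lesssim k\kappa=o(\zeta/h).
\]
On the other hand, Lemma \ref{lem:noise} gives $\norm{G_1}_V\gtrsim\zeta/h$ w.h.p. Hence
\[
\zeta/h\lesssim\norm{Q_J^\perp G_1}_V=\norm{(\Lap-\ell_1)Q_J^\perp f_0}_V\lesssim h^{-2}d_N(J,h).
\]
Since $d\ge3$ and $h\le h_*$, we obtain $d_N(J,h)\gtrsim h\zeta(h)\ge h_*\zeta(h_*)=e_N(J)$. \qed

\subsection{Lemmas \ref{lem:H2} and \ref{lem:noise}}

The first lemma is an $H^2$ regularity estimate on the graph. It is the source of the extra factor $h$ in the sampling error.

\begin{lemma}\label{lem:H2}
Let $h_-\le h\to0$ and $\Theta=1+\tilde\zeta/h$. W.h.p., for every $z\in\R^V$ there is $v\in X_{1/h}$ such that
\[
\norm v_2\lesssim\norm z_V,\qquad\norm v_{H^2}+h^{-2}\norm{z-v}_V\lesssim\norm{\Lap z}_V+\Theta^2\norm z_V .
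\]
\end{lemma}

\begin{proof}
As in \cite{Calder}, consistency for all smooth functions at once follows from the first two moments of the walk. The weight $r_0$ is bounded in $\mathcal C^1$. By Lemma \ref{lem:local} and \eqref{mapping}, w.h.p.\ and uniformly in $x\in V$,
\[
\frac1{h^2}\sum_yP_{xy}(y-x)=O(\Theta),\qquad\frac1{h^2}\sum_yP_{xy}(y-x)(y-x)^T=\frac{\pi_x}{d+2}+o(1),
\]
where $\pi_x$ is the projection on the tangent space. Extend a smooth $v$ to a tubular neighbourhood, constantly along normals. With $c_d=1/(2d+4)$, Taylor's formula gives
\[
|\Lap v+c_d\Delta v|(x)\lesssim\Theta|\nabla v(x)|+o(1)|\nabla^2v(x)|+h\sup_{B(x,2h)}\sum_{i=1}^3|\nabla^iv| .
\]
Let $\Lambda=\eta/h$, where $\eta$ is a small constant. The implicit constants below do not depend on $\eta$ until it is fixed. For $v\in X_\Lambda$ and $N$ large, \eqref{sampling} gives $\norm v_V\asymp\norm v_2$ and
\[
\norm{\Lap v+c_d\Delta v}_V\lesssim\mathcal R(v):=\eta\norm v_{H^2}+\Theta\norm v_{H^1}.
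\]
Let $Q$ be the orthogonal projection of $\R^V$ on the restriction of $X_\Lambda$. Since $\Theta=o(\Lambda)$, the operator $\Lap Q$ has norm $O(\Lambda^2)$, and so does its adjoint $Q\Lap$.

Take $v=Qz$ and $z'=z-v$, so that $\norm v_2\lesssim\norm z_V$. As $z'$ is orthogonal to $X_\Lambda$, Lemma \ref{lem:interp} gives $\Lambda^2\norm{z'}_V^2\lesssim\En(z')$. As $\Delta v\in X_\Lambda$, we also have $\En(z')=\ip{\Lap z-(\Lap v+c_d\Delta v),z'}$. Therefore
\begin{equation}\label{perp}
\Lambda^2\norm{z'}_V\lesssim\norm{\Lap z}_V+\mathcal R(v).
\end{equation}
The identity $c_d\Delta v=Q(\Lap v+c_d\Delta v)-Q\Lap z+Q\Lap z'$ now gives $\norm{\Delta v}_2\lesssim\norm{\Lap z}_V+\mathcal R(v)$. Hence
\[
\norm v_{H^2}\lesssim\norm{\Lap z}_V+\norm v_2+\eta\norm v_{H^2}+\Theta\norm v_{H^2}^{1/2}\norm v_2^{1/2}.
\]
Fix $\eta$ small and use Young's inequality to absorb $\norm v_{H^2}$. This bounds $\norm v_{H^2}$ and $\mathcal R(v)$ by a multiple of $\norm{\Lap z}_V+\Theta^2\norm z_V$, and \eqref{perp} then bounds $z'$.
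\end{proof}

\begin{lemma}\label{lem:noise}
In the example of Theorem \ref{thm:lower}, for each $h\in[h_-,h_*]$ we have $\norm{G_1}_V\gtrsim\zeta/h$ w.h.p.
\end{lemma}

The proof is given in Appendix \ref{app:noise}.

\begin{thebibliography}{99}\small
\bibitem{AV} S.~Armstrong and R.~Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149, 2023.
\bibitem{BN} M.~Belkin and P.~Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Comput.} 15, 2003.
\bibitem{BIK} D.~Burago, S.~Ivanov and Y.~Kurylev. A graph discretization of the Laplace--Beltrami operator. \emph{J. Spectr. Theory} 4, 2014.
\bibitem{Calder} J.~Calder. The game theoretic $p$-Laplacian and semi-supervised learning with few labels. \emph{Nonlinearity} 32, 2019.
\bibitem{Castillo} I.~Castillo. Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2, 2008.
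\bibitem{Ciarlet} P.~G.~Ciarlet. \emph{The Finite Element Method for Elliptic Problems}. North-Holland, 1978.
\bibitem{CL} R.~Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21, 2006.
\bibitem{Divol} V.~Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.
\bibitem{GGHS} N.~Garc\'ia Trillos, M.~Gerlach, M.~Hein and D.~Slep\v cev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.} 20, 2020.
\bibitem{GLV} N.~Garc\'ia Trillos, C.~Li and R.~Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171, 2025.
\bibitem{GBT} A.~Green, S.~Balakrishnan and R.~J.~Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighbourhood graphs. \emph{Inf. Inference} 12, 2023.
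\bibitem{Rosa} P.~Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503, 2025.
\bibitem{RR} P.~Rosa and J.~Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909, 2024.
\bibitem{SY} D.~Sanz-Alonso and R.~Yang. Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{SBP} Z.~Shi, K.~Balasubramanian and W.~Polonik. Adaptive and non-adaptive minimax rates for weighted Laplacian-eigenmap based nonparametric regression. \emph{AISTATS}, 2024.
\bibitem{Stone} C.~J.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{Tropp} J.~A.~Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.} 3, 2011.
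\end{thebibliography}

\appendix

\section{Averaging operators and function spaces on the manifold}

\subsection{Euclidean balls}

Locally, $\M$ is the graph of a smooth map $\varphi$ with $\norm{\nabla\varphi}\le1/2$. In such a chart, the Euclidean distance from $x$ increases along each ray $x+\rho\omega$, $|\omega|=1$. It reaches $h$ at $\rho=h\bar\rho$, where
\[
\bar\rho^2\Big(1+\Big|\int_0^1\nabla\varphi(x+\tau h\bar\rho\omega)\,\omega\,d\tau\Big|^2\Big)=1 .
\]
By the implicit function theorem, $\bar\rho$ is smooth in $(x,h,\omega)$ for $|h|\le h_0$. It is even in $\omega$ at $h=0$. Polar coordinates give
\begin{equation}\label{ball}
\int_{B(x,h)}u=h^d\int_{|\xi|<1}u(x+he)\,j\,d\xi,\qquad e=\bar\rho(x,h,\xi/|\xi|)\,\xi,
\end{equation}
where $j$ is $\bar\rho^d$ times the volume density at $x+he$. The functions $e$ and $j$ are smooth in $(x,h)$ uniformly in $\xi$. At $h=0$ they are respectively odd and even in $\xi$. The maps $x\mapsto x+\tau he$, $\tau\in[0,1]$, are uniformly bi-Lipschitz, so
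\begin{equation}\label{nonlocal}
I_1\big(|v(x)-v(y)|^2\big)\lesssim h^2\norm{\nabla v}_2^2 .
\end{equation}
Furthermore $(Sr)\,T_rf=-(h^d/m_h)F(x,h)/h$, where
\[
F(x,h)=\int_{|\xi|<1}\int_0^1\nabla f(x+\tau he)\cdot e\ r(x+he)\,j\,d\tau\,d\xi .
\]
Parity gives $F(x,0)=0$, hence $F(x,h)/h=\int_0^1\partial_hF(x,\tau h)\,d\tau$, with $f$ and $r$ held fixed. Differentiating in $x$ and using finitely many charts, we get
\begin{equation}\label{mapping}
\norm{Su}_{\mathcal C^m}\lesssim\norm u_{\mathcal C^m},\qquad\norm{(Sr)\,T_rf}_{\mathcal C^m}\lesssim\sum_{i+l\le m+1}\norm f_{\mathcal C^{i+1}}\norm r_{\mathcal C^l}.
\end{equation}

\subsection{Band-limited functions}

Weyl's law gives $\dim X_\Lambda\asymp\Lambda^d$, and elliptic regularity gives $\norm v_{H^{l+m}}\lesssim\Lambda^m\norm v_{H^l}$ on $X_\Lambda$. We use the rescaled Sobolev inequality
\begin{equation}\label{sobolev}
\sup_{B(x,2\rho)}|u|^2\lesssim\rho^{-d}\sum_{i\le d}\rho^{2i}\int_{B(x,4\rho)}|\nabla^iu|^2,\qquad0<\rho\le1 .
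\end{equation}
With $\rho=1/\Lambda$ it gives the first line below; for the gradient, first subtract the mean of $v$. Summing over dyadic frequency blocks gives the second line.
\begin{equation}\label{sup}
\begin{aligned}
\norm v_\infty&\lesssim\Lambda^{d/2}\norm v_2,&\qquad\norm{\nabla v}_\infty&\lesssim\Lambda^{d/2}\norm{\nabla v}_2&\qquad&(v\in X_\Lambda),\\
\norm v_\infty&\lesssim\chi_h\norm v_{H^1},&\norm{\nabla v}_\infty&\lesssim\chi_h\norm v_{H^2}&&(v\in X_{1/h}).
\end{aligned}
\end{equation}

\section{Probabilistic and spectral properties of the graph}

In this appendix $\theta\in[0,1]$ and $h\in[h_-,h_0]$ is deterministic.

\subsection{Concentration}

\begin{lemma}\label{lem:local}
There is an event $A$, holding w.h.p., on which $\max_{x\in V}|\hat\mu_x-Sp_0(x)|\lesssim\tilde\zeta$ and every ball $B(y,\rho)$ with $y\in\M$ and $h/8\le\rho\le4h$ contains $\asymp Nh^d$ vertices. On $A$ we have $\nu_x\asymp1/N$, and $P_{xy}\asymp(Nh^d)^{-1}$ for $x\sim y$.

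Moreover, let $g$ be deterministic with $|g(x,y)|\le1$ for $\norm{x-y}<h$, and put
\[
D(x)=\sum_yP_{xy}g(x,y)-\bar g(x),\qquad\bar g(x)=\frac{S(r_0g(x,\cdot))(x)}{Sr_0(x)}.
\]
Then $\max_V|D|\lesssim\tilde\zeta$ w.h.p., and $\E[1_A\norm D_N^2]\lesssim\zeta^2$.
\end{lemma}

\begin{proof}
The first part follows from Bernstein's inequality and a union bound over the vertices and over an $h/16$-net. On $A$, replacing $w_y$ by $Sp_0(y)^{-\theta}$ gives
\[
|D(x)|\lesssim\frac1{Nh^d}\Big|\sum_{y\sim x}Sp_0(y)^{-\theta}\big(g(x,y)-\bar g(x)\big)\Big|+\frac1{Nh^d}\sum_{y\sim x}|\hat\mu_y-Sp_0(y)| .
\]
Condition on $x=x_i$. Apart from the bounded term $y=x$, the first sum consists of independent, bounded, centred terms of total variance $O(Nh^d)$. So the first term is $O(\zeta)$ in $L^2$, and $O(\tilde\zeta)$ at all vertices w.h.p. On $A$ the second term is $O(\tilde\zeta)$, and by Jensen's inequality its $\norm\cdot_N$ norm is $\lesssim\norm{\hat\mu-Sp_0}_N$. The latter has second moment $O(\zeta^2)$.
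\end{proof}

To use bounded differences, we modify the weights outside $A$. Let $W\ge0$ be smooth, compactly supported in $(0,\infty)$, and equal to $u^{-\theta}$ on a fixed neighbourhood of the possible values of $Sp_0$. From now on $w_x=W(\hat\mu_x)$, which changes nothing on $A$.

For every configuration, a ball of radius $3h$ contains $O(Nh^d)$ vertices of nonzero weight. Indeed, cover it by $O(1)$ sets of diameter less than $h$. If one of these contains such a vertex $x$, it contains at most $\mu_x\lesssim Nh^d$ vertices. Also, moving one point changes the other weights only within distance $h$ of its old and new positions, and each of them by $O(\zeta^2)$.

\begin{lemma}\label{lem:forms}
Let $f,g$ be deterministic, and let $H$ be a finite dimensional Hilbert space of smooth functions on which $\norm{\nabla f}_\infty\norm{\nabla v}_\infty+\norm g_\infty\norm v_\infty\le L\norm v_H$. There is a random variable $Z$, with $\E Z^2\lesssim1$ and $Z\lesssim\sqrt{\ln N}$ w.h.p., such that on $A$, for all $v\in H$,
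\[
|\ip{\Lap f-g,v}-I_{r_0}(\Phi_v)|\lesssim\frac{LZ}{\sqrt N}\norm v_H+\zeta^2\big(\norm{\nabla f}_\infty\norm{\nabla v}_2+\norm g_\infty\norm v_2\big).
\]
\end{lemma}

\begin{proof}
Let $\Xi\in H^*$ be the functional $v\mapsto I_N(\Phi_v)$. Each term of $\Xi$ has norm $O(L/(N^2h^d))$. Moving one point creates or deletes $O(Nh^d)$ nonzero terms, and changes the weights of $O((Nh^d)^2)$ others by $O(\zeta^2)$. So it changes $\Xi$ by $O(L/N)$ in norm. Put $Z=\sqrt N\norm{\Xi-\E\Xi}_{H^*}/L$. The Efron--Stein inequality, summed over an orthonormal basis, gives $\E Z^2\lesssim1$. McDiarmid's inequality gives $Z\lesssim\sqrt{\ln N}$ w.h.p.

Given $x_1$ and $x_2$, each $\hat\mu_{x_i}$, $i=1,2$, has mean $Sp_0(x_i)+O(\zeta^2)$ and variance $O(\zeta^2)$. A second order Taylor expansion gives
\[
\E[w_{x_1}w_{x_2}\mid x_1,x_2]=\big(Sp_0(x_1)\,Sp_0(x_2)\big)^{-\theta}+O(\zeta^2).
\]
The diagonal terms of $I_N(\Phi_v)$ have total mean $O(\zeta^2\int|gv|)$. Hence $|\E I_N(\Phi_v)-I_{r_0}(\Phi_v)|\lesssim\zeta^2\big(I_1(|\Phi_v|)+\int|gv|\big)$. We conclude by \eqref{nonlocal} and \eqref{weak}.
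\end{proof}

\subsection{Interpolation and control of the spectrum}

On $A$, summing \eqref{sobolev} with $\rho=h$ over the vertices gives the first of the bounds
\begin{equation}\label{sampling}
\frac1N\sum_{x\in V}\sup_{B(x,2h)}|\nabla^lv|^2\lesssim\norm v_{H^l}^2,\qquad\norm v_2\lesssim\norm v_N+h\norm v_{H^1}\qquad(v\in X_{1/h}).
\end{equation}
The second follows by comparing $v(y)$ with its values at the vertices in $B(y,h)$ and integrating in $y$. In particular, $\norm v_V\asymp\norm v_2$ on $X_\Lambda$ when $\Lambda h$ is small enough. The interpolation in the next lemma follows \cite{BIK,GGHS}.

\begin{lemma}\label{lem:interp}
On $A$, for $1\le\Lambda\le1/h$ there is a linear map $\mathcal I_\Lambda:\R^V\to X_\Lambda$ with
\[
\norm{\mathcal I_\Lambda z}_2\lesssim\norm z_V,\qquad\norm{\nabla\mathcal I_\Lambda z}_2+\Lambda\norm{z-\mathcal I_\Lambda z}_V\lesssim\En(z)^{1/2}.
\]
If $J$ is large and $h\le\delta$, then $\lambda_{J+1}\gtrsim\delta^{-2}$. If $h\le c\delta$ for a small constant $c$, then $\lambda_J\lesssim\delta^{-2}$ and $\max_{x\in V}\sum_{j\le J}u_j(x)^2\lesssim J$.
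\end{lemma}

\begin{proof}
For $y\in\M$, let $\bar z(y)$ be the average of the values $z(x)$ with weights $(1-4\norm{x-y}/h)_+$. Then $\norm{\bar z}_{L^q(\M)}\lesssim\norm z_{L^q(\nu)}$ for $q=1,2$. If $x\in V$ and $y\in B(x,h/2)$, all the vertices involved in $\bar z(y)$ are neighbours of $x$. Thus, for almost every such $y$,
\[
|\bar z(y)-z(x)|^2+h^2|\nabla\bar z(y)|^2\lesssim\frac1{Nh^d}\sum_{x'\sim x}|z(x')-z(x)|^2 .
\]
Let $Mu(x)$ be the mean of $u$ over $B(x,h/2)$, so that $\norm{Mu}_V\lesssim\norm u_2$. Averaging the display in $y$ and summing in $x$ gives $\norm{\nabla\bar z}_2+h^{-1}\norm{z-M\bar z}_V\lesssim\En(z)^{1/2}$. Let $v=\mathcal I_\Lambda z$ be the $L^2(\M)$ projection of $\bar z$ on $X_\Lambda$. Then $\norm{\nabla v}_2\le\norm{\nabla\bar z}_2$. Applying \eqref{sampling} to $v$ minus its mean,
\[
\norm{z-v}_V\le\norm{z-M\bar z}_V+\norm{M(\bar z-v)}_V+\norm{Mv-v}_V\lesssim(h+\Lambda^{-1})\En(z)^{1/2}.
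\]

The kernel of $\mathcal I_\Lambda$ has codimension $O(\Lambda^d)$, and $\En(z)\gtrsim\Lambda^2\norm z_V^2$ on it. When $\Lambda h$ is small, \eqref{sampling} shows that $X_\Lambda$ restricts injectively to $V$, with $\En(v)\lesssim\Lambda^2\norm v_V^2$. Both eigenvalue bounds follow from the min-max principle.

For the last claim we use Nash's argument. By duality, \eqref{sup} gives $\norm{\mathcal I_\Lambda z}_2\lesssim\Lambda^{d/2}\norm z_{L^1(\nu)}$. Hence $\norm z_V^2\lesssim\Lambda^{-2}\En(z)+\Lambda^d\norm z_{L^1(\nu)}^2$. Apply this to $z_t=e^{-t\Lap}P(1_{\{x\}}/\nu_x)$, which has $L^1(\nu)$ norm $1$, and let
\[
q(t)=\norm{z_t}_{L^2(\nu)}^2=\sum_je^{-2t\lambda_j}(1-h^2\lambda_j)^2u_j(x)^2\le q(0)\lesssim h^{-d}.
\]
While $q$ exceeds a large constant, taking for $\Lambda$ a small multiple of $q^{1/d}$ yields $-q'\gtrsim q^{1+2/d}$. So $q(\delta^2)\lesssim\delta^{-d}=J$. For $j\le J$ and $c$ small, the coefficients of $u_j(x)^2$ in $q(\delta^2)$ are bounded below.
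\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

Let $g(x,y)=\phi_h(1)f_0(x)-f_0(y)$, which is $O(h)$ for $\norm{x-y}<h$, and let
\[
\Gamma(x)=\frac1{Nm_h}\sum_{y\sim x}w_yg(x,y).
\]
On $A$ we have $|\Gamma|\asymp h^2|G_1|$. Condition on $x_1=x$, where $|\sin x^1|\ge1/2$, and expand $w_y=W(\hat\mu_y)$ to first order around $Sp_0(y)$. The Taylor remainder and the terms with a repeated sample index contribute $O(h\zeta^2)$ in $L^1$. What remains is a sum of $U$-statistics of orders one and two. The kernel of order two is $O(h^{1-2d})$ and is supported on a set of measure $O(h^{2d})$. Its degenerate part therefore contributes $O(h^{1-d}/N)=O(h\zeta^2)$ in $L^2$.

With $g_x=m_h^{-1}1_{B(x,h)}g(x,\cdot)$, the Hoeffding decomposition thus reads
\[
\Gamma(x)=c_N(x)+\frac1N\sum_{j\ge2}\Psi(x_j)+O_{L^1}(h\zeta^2),\qquad\Psi=g_xW(Sp_0)+S\big[g_xW'(Sp_0)p_0\big],
\]
where $c_N(x)$ is deterministic. The function $\Psi$ is $O(h^{1-d})$ and is supported in $B(x,2h)$. Recall that $p_0\to1$ uniformly and that $h\le h_*\to0$. Hence $h^{-1}m_h\Psi(x+h\xi)$ converges in $L^2(d\xi)$, uniformly in $x$ and $h$, to
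\[
\sin x^1\cdot(\mathsf g-\theta\,\mathsf g*\mathsf u)(\xi),
\]
where $\mathsf g(\xi)=\xi^11_{|\xi|<1}$ and $\mathsf u$ is the uniform density on the unit ball. The limit is nonzero, because $\mathsf g$ has a jump and $\mathsf g*\mathsf u$ is continuous. Since $\E\Psi(x_2)=O(h)$, we get $\operatorname{Var}\Psi(x_2)\asymp h^{2-d}$.

The linear term therefore has standard deviation of order $h\zeta$. By the Berry--Esseen theorem, its law is within $O(\zeta)=o(1)$ of a normal law in Kolmogorov distance. Whatever the value of $c_N(x)$, it follows that $\mathbb P(|\Gamma(x)|\ge h\zeta\mid x_1=x)\gtrsim1$. Hence
\[
Y=\frac1N\sum_{x\in V}w_x\min\Big(1,\frac{\Gamma(x)^2}{(h\zeta)^2}\Big)\qquad\text{satisfies}\qquad\E Y\gtrsim1 .
\]
Moving one point changes $\Gamma$ at the other vertices by $O(h\zeta^2)$, and only within distance $2h$ of its two positions. So it changes $Y$ by $O\big((1+Nh^d\zeta)/N\big)=O(1/(N\zeta))$. McDiarmid's inequality gives
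\[
\mathbb P(Y\le\E Y/2)\le e^{-cN\zeta^2}=e^{-ch^{-d}}=O(N^{-20}),
\]
since $h\le h_*\le N^{-c}$. Finally $\norm{G_1}_V^2\gtrsim(\zeta/h)^2Y$ on $A$. \qed

\section{Proofs of the statistical results}\label{app:stat}

Since $s\ge\gamma+1$, any $J\asymp J_n$ satisfies \eqref{range}. For such $J$,
\[
\delta^s\asymp\sqrt{J/n}\asymp\epsilon_n,\qquad e_N(J)\asymp\delta^{\frac{2b(2s+d)+(\gamma-1)(d-2)}{d+2}} .
\]
If $d\ge3$, the last exponent is at least $s$ because $s\le s_b$, with equality when $s=s_b$. If $d\le2$, then $e_N(J)=h_*\zeta(h_*)\le N^{-1/2}$ and $\chi_{h_*}N^{-1/2}=o(\epsilon_n)$. So for $\theta=1$ and $h\asymp h_*(J_n)$, Theorem \ref{thm:upper} gives
\begin{equation}\label{bias}
\E\,d_N(J_n,h)^2\lesssim\epsilon_n^2 .
\end{equation}
We also use the fact that, given the unordered set $V$, the labelled points form a uniform sample without replacement from $V$.

\subsection{Proof of Theorem \ref{thm:freq}}

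Given $V$, the coefficient $\hat c_j$ has mean $\ip{f_0,u_j}_{L^2(\nu)}$. Its variance lies between $\sigma^2$ and $\sigma^2+\norm{f_0}_\infty^2$ times $(N/n)\sum_x\nu_x^2u_j(x)^2$. On $A$ this gives
\[
\E\big[\norm{\hat f_{J,h}-f_0}_N^2\,\big|\,V\big]\asymp d_N(J,h)^2+J/n .
\]
Outside $A$ the left side is $O(N^5)$, since $\nu_x\ge N^{-4}$. Part 1 now follows from \eqref{bias}.

For part 2, take the density of Theorem \ref{thm:lower} for the sequence $J_n$. With probability tending to one, $d_N(J,h)\ge d_N(J_n,h)\gtrsim\epsilon_n$ for all $J\le J_n$ and all $h$. For $J>J_n$ we have $J/n\ge\epsilon_n^2$. \qed

\subsection{Proof of Theorem \ref{thm:bayes}}

Let $\eta_n=\epsilon_n\sqrt{\ln n}$, so that $n\eta_n^2\asymp J_n\ln n$. All statements below hold with probability tending to one, uniformly over $\mathcal F\times\mathcal P$. In particular $A$ holds for all of the $O(\ln N)$ radii charged by the prior.

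\medskip\noindent\textbf{Contraction at the labelled points.}
Fix any constant $C'\ge1$. For each radius, the projection of $(\varepsilon_i)_{i\le n}$ on the restriction of $\Sigma_h^{\lceil C'J_n\rceil}+\R f_0$ to the labelled points has squared norm $O(J_n)$, except with probability $e^{-J_n}$. Hence, uniformly over $f$ in these spaces, the log-likelihood ratio is
\begin{equation}\label{lik}
l_n(f)=-\frac n{2\sigma^2}\norm{f-f_0}_n^2+o(n\eta_n)\norm{f-f_0}_n .
\end{equation}
By \eqref{hstar}, $\mathcal H_{J_n}$ contains a radius $h\asymp h_*(J_n)$. At this radius, exchangeability, \eqref{bias} and Markov's inequality give $\norm{Q_{J_n}^\perp f_0}_n\le\eta_n$.

The prior gives mass at least $e^{-CJ_n\ln n}$ to the event that it selects $(J_n,h)$ and that every $Z_j$ is within $N^{-2}$ of the bounded number $\ip{f_0,u_j}_{L^2(\nu)}$. On this event $\norm{f-f_0}_n\le2\eta_n$, because $\max_V|u_j|\lesssim\sqrt N$. Thus
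\[
\int e^{l_n}\,d\Pi\ge e^{-C_2n\eta_n^2},
\]
where $C_2$ does not depend on $C'$.

For $C'$ large, the Poisson tail gives $\Pi[J>C'J_n]\le e^{-2C_2n\eta_n^2}$. By Fubini's theorem and Markov's inequality, the posterior mass of $\{J>C'J_n\}$ tends to zero. On the complement, \eqref{lik} shows that the posterior mass of $\{\norm{f-f_0}_n>C_3\eta_n\}$ tends to zero for $C_3$ large.

\medskip\noindent\textbf{Passing to all the vertices.}
Following \cite{Rosa}, we use matrix concentration. By \cite[Theorem 2.2]{Tropp}, if $n$ matrices are sampled without replacement from a family of positive semidefinite $m\times m$ matrices with mean $I$ and norms at most $B$, then their average is $\succeq I/2$ except with probability $me^{-n/(8B)}$.

Fix $J\le C'J_n$ and $h\in\mathcal H_J$. Let $e=Q_J^\perp f_0$ and $\rho^2=\norm e_{L^2(\nu)}^2+C_4^2\eta_n^2$. Consider, for $x\in V$, the matrices
\[
N\nu_x\,\mathbf v_x\mathbf v_x^T+\operatorname{diag}\big(0,\dots,0,C_4^2\eta_n^2/\rho^2\big),\qquad\mathbf v_x=\big(u_1(x),\dots,u_J(x),e(x)/\rho\big)^T.
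\]
Their mean is $I$. Lemma \ref{lem:interp} gives $\sum_{j\le J}u_j(x)^2+e(x)^2\lesssim J_n$, so their norms are $\lesssim J_n+n/(C_4^2\ln n)$. For $C_4$ large, the failure probabilities sum to $o(1)$ over all pairs $(J,h)$. Evaluate the matrix inequality at the vector formed by the coefficients of $f-Q_Jf_0$, followed by $-\rho$. This gives
\[
\norm{f-f_0}_N^2\lesssim\norm{f-f_0}_n^2+\eta_n^2\qquad\text{for all }f\in\Sigma_h^J,
\]
which proves the first assertion.

\medskip\noindent\textbf{Lower bound.}
As in \cite{Castillo}, we show that a small ball around $f_0$ lies in a set to which the prior gives too little mass. The constant $C'$ is uniform over $\mathcal P$, so we may take the density of Theorem \ref{thm:lower} for the sequence $\lceil C'J_n\rceil$. Since $s=s_b$, every $f\in\Sigma_h^J$ with $J\le C'J_n$ and $h\in[h_-,h_0]$ then satisfies $\norm{f-f_0}_N\ge c\,\epsilon_n$. We have already shown that the posterior mass of $\{J>C'J_n\}$ tends to zero. \qed

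\end{document}
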